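# Annihilation and Return of Symmetric Spurious Minima in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting a two-layer ReLU network with $d+m$ neurons to an orthonormal target with $d$ neurons, under Gaussian inputs and the squared loss. Arjevani and Field showed that two added neurons turn certain spurious minima of symmetry $S_{d-1}\times S_1$ into saddles, and suggested that symmetry $S_{d-p}\times S_p$ may call for more. We determine how far annihilation extends. There is an absolute constant $C$ such that, for $C\le p\le d/C$ and $0\le m\le p$, a spurious minimum with symmetry $S_{d-p}\times S_p$ exists if and only if $m\in\{0,1,p\}$. Thus two neurons are necessary and sufficient, but their effect is temporary. The minima that return at $m=p$ are non-degenerate, and a constant fraction of their Hessian eigenvalues can be $O(d^{-1/2})$. The proofs assume no series expansion and use no computer assistance.

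## 1 Introduction

Wider networks are easier to train, and one proposed explanation is that added neurons turn bad local minima into saddles. A standard model for testing this is
$$\mathcal L(W)=\tfrac12\,\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^k\varphi(w_i\cdot \mathbf x)-\sum_{j=1}^d\varphi(e_j\cdot \mathbf x)\Big)^2,\qquad k=d+m\ge d.\tag{1}$$
Here $\varphi$ is the ReLU function and the $w_i$ are the rows of $W$. A local minimum is *spurious* if its loss is positive.

Let $G=S_{d-p}\times S_p$ permute the input coordinates. We call $W$ *$G$-symmetric* if $G$ preserves its multiset of rows. Examples are the matrices fixed by $\Delta G$, which permutes the columns and the first $d$ rows simultaneously and leaves the last $m$ rows in place.

Arjevani and Field [1] constructed families of $\Delta G$-fixed minima that become saddles at $m=1$ when $p=0$, and at $m=2$ when $p=1$. They concluded that less symmetric minima need more neurons, and noted that two might not suffice for $p>1$ [1, Section 5.2]. This leaves two questions. How does the required number of neurons grow with $p$? Once a symmetry type has been annihilated, does it stay so? We answer both for large $p$.

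**Theorem 1.** *There is an absolute constant $C$ such that the following hold whenever $C\le p\le d/C$.*

- *For $0\le m\le p$, a $G$-symmetric spurious minimum exists if and only if $m\in\{0,1,p\}$. In these three cases there is one with positive definite Hessian.*
- *For every $m\ge2$, no spurious minimum is fixed by $\Delta G$.*
- *For $m=p$, the minimum can be chosen with loss within $10^{-3}$ of $\frac12-\frac1\pi$, and with at least $(p-1)(d-p-1)$ Hessian eigenvalues in $\big(0,\,C\min\{d^{-1/4},p^{-1/3}d^{-1/6}\}\big]$.*

Take $p=\lfloor d/C\rfloor$. Annihilation then holds for every $G$-symmetric minimum over $\Theta(d)$ consecutive widths, and fails at the widths immediately below and above this range. The spectral picture of [1, Theorem 3], in which all but $O(d)$ eigenvalues approach $\frac14\pm\frac1{2\pi}$, also fails at the upper end. The returning minimum has $\Theta(d^2)$ eigenvalues of size $O(d^{-1/2})$.

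We now compare this with earlier work.

**Spurious minima and added neurons.** Safran and Shamir [2] certified spurious minima of (1) for $6\le d\le20$. Safran, Yehudai and Shamir [3] gave conditions under which splitting a neuron produces a saddle, in the spirit of [4]. Such a statement concerns the split point and does not exclude other minima of the wider network. Huang, Loureiro and Sarao Mannelli [5] studied a two-block ansatz numerically. For $d=17$ they found minima at $m=1$ and strong suppression at $m=2$. Zimmermann et al. [6] constructed a non-orthogonal planar target with spurious minima at every width. These works do not determine the widths at which a given symmetry occurs.

**Families of symmetric critical points.** For $m=0$ and $p\le3$, families of minima and their spectra were obtained from Puiseux series in [7]. The closest work is [1], which treats $p\le1$ and $m\le2$. Its Example 2(3) has one nearly antipodal pair of neurons, and our returning minima are built from $p$ such pairs. For large $p$ the pairs interact, which changes their scale and requires a new stability argument.

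The proof has three main ingredients.

- An a priori estimate aligns every symmetric minimum with the target, up to signs. It replaces the regularity assumption of [1] and starts from the trace of the splitting matrix used in [3].
- We find descent directions by rotating the added neurons out of the fixed plane of $G$. The resulting change in the linear part of the network is cancelled at negligible cost. The separation of linear and even parts is standard; see [8].
- At $m=p$, the critical point equations force the second moment of the residual to be almost positive semidefinite. This stabilizes the pairs.

**Organization of the paper.** Sections 2–4 describe the loss, its symmetric critical points and its Hessian. Section 5 states the three results that make up Theorem 1. The longer proofs are in the appendices.

## 2 Symmetry and a decomposition of the loss

Split the coordinates into blocks $B_1,B_2$ of sizes $n_1=n=d-p$ and $n_2=p$. Put $g_a=\mathbf 1_{B_a}/\sqrt{n_a}$. The isotypic decomposition is $\mathbb R^d=F\oplus Z_1\oplus Z_2$. Here $F=\operatorname{span}(g_1,g_2)$, and $Z_a$ is the standard representation, consisting of the zero-sum vectors supported on $B_a$. Set
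$$c=\sqrt{n/d},\quad s=\sqrt{p/d},\quad \tau=d^{-1/2},\quad g=cg_1+sg_2=\tau\mathbf 1,\quad f=cg_2-sg_1 .$$
We write $P_F,P_{Z_a}$ for orthogonal projections, $P_u=I-uu^\top$, and $\|\cdot\|$ for the Frobenius norm. Matrix error terms are in operator norm.

If Theorem 1 failed for every $C$, it would fail along a sequence with
$$p\to\infty,\qquad p/d\to0 .$$
All asymptotic notation refers to such a sequence, and we pass to subsequences freely.

For unit vectors with $u\cdot v=\rho$, the arc-cosine formula [9] reads
$$2\pi\,\mathbb E[\varphi(u\cdot\mathbf x)\varphi(v\cdot\mathbf x)]=1+\tfrac\pi2\rho+\tfrac12\rho^2+h(\rho),$$
where $h(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1-\frac12\rho^2=\frac1{24}\rho^4+\cdots$ is even and has nonnegative Taylor coefficients. Let $b(\rho)=h'(\rho)=\arcsin\rho-\rho$ and $\kappa=b(1)=\frac\pi2-1$. Then $h(1)=\kappa-\frac12$ and $\frac12<\kappa<\frac23$. The function $h(\cos\vartheta)$ is analytic for small $\vartheta\ge0$, with
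$$h(\cos\vartheta)=h(1)-\kappa(1-\cos\vartheta)+\tfrac13\vartheta^3+O(\vartheta^4).\tag{2}$$

Write $w_i=a_i\hat w_i$ with $a_i=|w_i|$, and let $\nu=\sum_i a_i\delta_{\hat w_i}-\sum_j\delta_{e_j}$. Define
$$\nu_0=\int d\nu,\qquad L=\frac\pi2\int v\,d\nu,\qquad M=\int vv^\top d\nu,\qquad \Sigma=M+I\succeq0 .$$
Then
$$\mathcal E:=4\pi\mathcal L=\nu_0^2+\tfrac2\pi|L|^2+\tfrac12\|M\|^2+\iint h(u\cdot v)\,d\nu\,d\nu .\tag{3}$$

Let $\Phi$ be the positively homogeneous function given on unit vectors by the first line below. With $\rho=u\cdot v$,
$$\begin{aligned}\Phi(u)&=\nu_0+L\cdot u+\tfrac12u^\top Mu+\textstyle\int h(\rho)\,d\nu,\\
\nabla\Phi(u)&=\Gamma(u)u+L+\textstyle\int\arcsin(\rho)\,v\,d\nu=\Gamma(u)u+L+Mu+\int b(\rho)v\,d\nu,\\
\Gamma(u)&=\textstyle\int\sqrt{1-\rho^2}\,d\nu=\nu_0-\frac12u^\top Mu-\int(\rho b(\rho)-h(\rho))\,d\nu .\end{aligned}\tag{4}$$
For a nonzero row, $\nabla_{w_i}\mathcal E=2\nabla\Phi(\hat w_i)$. At a critical point, therefore,
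$$\nabla\Phi(\hat w_i)=0,\qquad \Phi(\hat w_i)=0,\qquad \mathcal E=\textstyle\int\Phi\,d\nu=-\sum_j\Phi(e_j).\tag{5}$$
A local minimum with a zero row has $\Phi\ge0$ everywhere, so $\mathcal E=0$ by the last identity. Hence spurious minima have no zero rows.

## 3 Symmetric minima: structure and basic estimates

For $j\in B_a$ and $y\in F$, let $\tilde e_j=P_{Z_a}e_j$ and $Y=g_a+y$. When $|Y|^2<n_a$, define the unit vector
$$u_j(y)=t\,\tilde e_j+Y/\sqrt{n_a},\qquad t=\sqrt{(n_a-|Y|^2)/(n_a-1)} .$$
Thus $u_j(0)=e_j$. An *orbit over $B_a$* is a set of rows $\{\sigma r\,u_j(y):j\in B_a\}$ with $r>0$ and sign $\sigma=\pm1$. It contributes
$$n_ar,\qquad \sigma r\sqrt{n_a}\,Y,\qquad rYY^\top+rt^2P_{Z_a}\tag{6}$$
to the first three moments of $\nu$. Rows lying in $F$ are called *fixed*, and $A$ is the sum of their norms. For symmetric $W$, we have $L\in F$, and $M$ consists of a block $M_F$ on $F$ and a scalar $m_a$ on each $Z_a$.

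The integrands in (4) are even in $v$, so the sign of an orbit enters only through $L$. *Cluster $j$* consists of $e_j$, with weight $\nu_v=-1$, and the vectors $u_j(y)$ of the orbits over its block, with weights $\nu_v=r$. At a critical point made of orbits and fixed rows, the $\tilde e_j$-component of (5) at $u=u_j(y)$ is
$$t\,\Gamma(u)+\sum_{v\in\text{cluster }j}\nu_vt_v\big(\arcsin(u\cdot v)-\arcsin(u\cdot v')\big)=0.\tag{7}$$
Here $t_v$ is the coefficient of $\tilde e_j$ in $v$, and $v'$ is the counterpart of $v$ in another cluster of the same block.

**Definition 1.** A *bounded family* is a sequence of critical points without zero rows. Each consists of one or two orbits over each block, with $r,|y|=O(1)$, and of fixed rows with $A=O(1)$.

**Proposition 1.** *Consider a sequence of spurious minima, each either $G$-symmetric with $m<p$, or fixed by $\Delta G$. It is eventually a bounded family with exactly one orbit over each block.*

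For a bounded family, let $r_a=\sum r$, $\bar y_a=\sum ry$ and $\varsigma_a=\max|y|$, taken over the orbits over $B_a$. Put $\varsigma=\varsigma_1+\varsigma_2$. Then $t=1+O(\varsigma_a/n_a)$, and angles within a cluster are $O(\varsigma_a/\sqrt{n_a})$. For $u$ in a cluster of $B_a$,
$$u\cdot v=\begin{cases}O(\varsigma_a/n_a)&v\text{ in another cluster of }B_a,\\ O(\varsigma/\sqrt{np})&v\text{ in a cluster of the other block},\\ O(1/\sqrt{n_a})&v\text{ a unit vector in }F.\end{cases}\tag{8}$$

**Lemma 1.** *Let $\epsilon_a=(\varsigma_a+A)/n_a+\varsigma/(np)$. In a bounded family, every orbit over $B_a$ satisfies*
$$\nu_0+(\kappa+O(1/n_a))(r_a-1)=O\big(|L|/\sqrt{n_a}+\|M_F\|/n_a+\epsilon_a\big),\tag{9}$$
$$M_FY+\kappa\bar y_a+\sigma\sqrt{n_a}\,L=O\big(|r_a-1|+\varsigma_a^2/\sqrt{n_a}+\epsilon_a\big).\tag{10}$$

With one orbit $(\sigma_a,r_a,y_a)$ over each block, these equations reduce to a problem in the plane $F$. Let $D=\sum a_i\hat w_i\hat w_i^\top$, summed over the fixed rows, and put
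$$Q=M_F-D,\qquad \delta=\|M_F\|+A+\varsigma+\sqrt d\,|L|,\qquad \Lambda=\|M_F\|+A+\tau\delta .$$

**Proposition 2.** *Consider a bounded family with one orbit over each block. Then $\Lambda\to0$, and $\nu_0,\ r_a-1,\ m_a$ are $o(\Lambda)$. Uniformly over unit $u\in F$, with $\rho_i=u\cdot\hat w_i$ and sums over the fixed rows,*
$$\begin{aligned}\Phi(u)&=L\cdot u+\tfrac12u^\top M_Fu+\textstyle\sum a_ih(\rho_i)+o(\Lambda),\\
\Gamma(u)&=-\tfrac12u^\top M_Fu-\textstyle\sum a_i(\rho_ib(\rho_i)-h(\rho_i))+o(\Lambda),\\
\nabla\Phi(u)&=\Gamma(u)u+L+Qu+\textstyle\sum\arcsin(\rho_i)w_i+o(\Lambda).\end{aligned}\tag{11}$$

*(a) If $\sigma_1=\sigma_2=1$, there are eventually no fixed rows.*

*(b) If $\sigma_1\ne\sigma_2$, then $\Lambda\asymp\|M_F\|\asymp s$ and $L=o(s)$. The eigenvalues of $Q$ on $F$ satisfy $\lambda_+\asymp-\lambda_-\asymp s$.*

*(c) If $\sigma_1=\sigma_2=-1$, then $\Lambda\asymp\tau$, $L=-2\kappa\tau g+O(\tau^2)$, and*
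$$cY_1+sY_2=-g+o(\tau),\qquad cY_2-sY_1=f-\kappa^{-1}M_Ff+o(\tau),\qquad M_F=\Omega\circ D+o(\tau).$$
*Here $\circ$ is the entrywise product in the basis $(g,f)$, and $\Omega=\begin{pmatrix}1&\frac{\kappa}{\kappa+1}\\ \frac{\kappa}{\kappa+1}&\frac{\kappa}{\kappa+2}\end{pmatrix}\succ0$.*

## 4 The Hessian

The loss is $C^2$ wherever no row vanishes [3]. For a variation $\xi=(\xi_i)$ of the rows, the Hessian formula of [2, Section 4.1.1] can be written as
$$\tfrac12\nabla^2\mathcal E[\xi,\xi]=\tfrac\pi2\Big|\sum_i\xi_i\Big|^2+\mathcal H(\xi),\qquad \mathcal H(\xi)=\mathcal N(\xi)+\sum_i\frac{\xi_i^\top S(\hat w_i)\xi_i}{a_i}.\tag{12}$$
Here $\mathcal N(\xi)=\frac\pi2\mathbb E\big(\sum_i\operatorname{sgn}(w_i\cdot\mathbf x)\,\xi_i\cdot\mathbf x\big)^2=\sum_{i,j}\xi_i^\top T(\hat w_i,\hat w_j)\xi_j$, and
$$T(u,v)=\arcsin(\rho)I+\frac{uv^\top+vu^\top-\rho(uu^\top+vv^\top)}{\sqrt{1-\rho^2}},\qquad S(u)=\Gamma(u)P_u+\int\frac{P_uvv^\top P_u}{\sqrt{1-\rho^2}}\,d\nu .\tag{13}$$
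Both fractions are read as zero when $|\rho|=1$. The matrix $S$ is the splitting matrix.

**Lemma 2.** *(i) Let $\phi(w)=(|w|,\,ww^\top/(\sqrt2|w|))$. Then $\mathcal N(\xi)=\|\sum_id\phi(w_i)\xi_i\|^2+\mathcal N_h(\xi)$, where the $i$th diagonal term of $\mathcal N_h$ is*
$$h(1)(\xi_i\cdot\hat w_i)^2+\kappa|\xi_i^\perp|^2,\qquad \xi_i^\perp=P_{\hat w_i}\xi_i .$$
*If $\rho=\hat w_i\cdot\hat w_j\in[-\frac12,\frac12]$, its $(i,j)$ term is $O\big(\rho^2(|\xi_i^\perp|+|\rho||\xi_i|)(|\xi_j^\perp|+|\rho||\xi_j|)\big)$.*

*(ii) Let $u=u_j(y)$ in a bounded family. Suppose $\epsilon\to0$ bounds the angles within its cluster, and $|u\cdot v|$ for all atoms $v$ outside it. Then*
$$S(u)=\Gamma(u)P_u+P_uMP_u+\sum_{v\in\text{cluster }j}\nu_v\frac{P_uvv^\top P_u}{\sqrt{1-(u\cdot v)^2}}+O(\epsilon^2).$$
*In particular, $S(u)=o(1)$ if $\nu_0$, $M$ and $r_a-1$ are $o(1)$.*

*(iii) In the setting of Proposition 2, for unit $u\in F$,*
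$$S(u)=\Gamma(u)P_u+P_uQP_u+\sum_{\text{fixed}}a_i\frac{P_u\hat w_i\hat w_i^\top P_u}{\sqrt{1-\rho_i^2}}+o(\Lambda).$$

*Proof.* (i) The matrix $T$ is the mixed second derivative of $|w||w'|(1+\frac12\rho^2+h(\rho))$, and the first two summands equal $\langle\phi(w),\phi(w')\rangle$. The diagonal formula follows from $\|d\phi(u)\xi\|^2=\frac32(\xi\cdot u)^2+|\xi^\perp|^2$. In the third summand, each tangential derivative lowers the order of vanishing in $\rho$ by at most one, and radial derivatives do not lower it.

(ii) Outside the cluster, replace the denominator in (13) by $1$. This costs $O(\epsilon^2)$ because $\Sigma=O(1)$. The cluster contributes $O(\epsilon^2)$ to $P_uMP_u$. The last assertion uses the formula for $\Gamma$ in (4).

(iii) This is proved together with (11) in Appendix A.3. ∎

## 5 Over-parameterization

### 5.1 At most one added neuron

**Theorem 2.** *For $m\in\{0,1\}$ there is eventually a $\Delta G$-fixed spurious minimum with positive definite Hessian and loss $\Theta(p/d)$.*

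The signs of the two orbits are $(+,-)$. The added neuron lies asymptotically along the negative eigenvector of $Q$, and it is stable because $2\kappa>1$.

### 5.2 Annihilation

**Theorem 3.** *Eventually there is no $G$-symmetric spurious minimum with $2\le m<p$, and no $\Delta G$-fixed spurious minimum with $m\ge2$.*

In this range symmetry confines the added neurons to $F$. If two of them are nearly parallel, separating them along $Z_1$ lowers the loss. Otherwise the loss is lowered by rotating them out of $F$. For the signs $(-,-)$ this rotation is neutral to leading order. We then compare rotations into $Z_1$ and $Z_2$, and instability follows from $3\kappa<2$.

### 5.3 Return

Let $\theta>0$ solve $p\theta^3+\theta^2=\tau$. Then $\theta\asymp\min\{d^{-1/4},p^{-1/3}d^{-1/6}\}$.

**Theorem 4.** *For $m=p$ there is eventually a $G$-symmetric minimum with positive definite Hessian and loss $\frac12-\frac1\pi+o(1)$. At least $(p-1)(n-1)$ of its Hessian eigenvalues are $O(\theta)$.*

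At this width the added neurons can form an orbit of their own. The minimum has one row near $-e_j$ for each $j\in B_1$, and two rows near $\pm e_j/2$ for each $j\in B_2$. Each pair misses being antipodal by an angle of order $\theta$.

Theorems 2–4 are proved in Appendix B. Together they give Theorem 1.

## Concluding comments

Within the range studied, the number of neurons needed to annihilate symmetry $S_{d-p}\times S_p$ does not grow with $p$. The block size instead determines how long annihilation lasts. Added neurons destabilize a symmetric minimum while symmetry confines them to a plane, and this confinement ends at $m=p$.

We have not computed $C$. The theorem leaves open small $p$, the range $d/C<p\le d/2$, and general $G$-symmetric minima with $m>p$. It makes no claim about minima with less symmetry.

## A Supplementary material for Section 3

### A.1 Proof of Proposition 1

**Step 1: the loss is $O(d)$.** Varying a single row in (12) gives
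$$\pi a_i+z^\top S(\hat w_i)z\ge0\quad\text{for every unit }z.\tag{14}$$
By (13), $\operatorname{tr}S=d\,\Gamma$. Since $\rho^2/2\le1-\sqrt{1-\rho^2}\le\rho^2$, it follows that
$$-\pi a_i\le\Gamma(\hat w_i)\le\nu_0+1-\tfrac12\hat w_i^\top\Sigma\hat w_i .\tag{15}$$
The shortest row has $a_i\le1+\nu_0/d$, so $\nu_0\ge-1-\pi$. By (3), (5) and $\operatorname{tr}M=\nu_0$,
$$\tfrac2\pi|L|^2+\tfrac12\|M\|^2\le\mathcal E\le-(d+\tfrac12)\nu_0+\sqrt d\,|L|+d .$$
Hence $\|M\|=O(\sqrt d)$ and $\nu_0=O(1)$.

**Step 2: the orbit structure.** The trace of $\Sigma$ on $F\oplus Z_2$ is at most $p+1+\sqrt{p+1}\,\|M\|=o(d)$. Its trace on $Z_1$ is therefore $d-o(d)$, so some row is non-constant on $B_1$.

A vector that is non-constant on $B_a$ has $n_a$ images under $S_{n_a}$ if all but one of its entries there agree, and at least $\binom{n_a}2$ otherwise. If $m<p$, then $k<2n$ and $k-n<2p$. Thus there is one orbit over $B_1$, at most one over $B_2$, and all other rows are fixed. The same description holds if $W$ is fixed by $\Delta G$. By (6), $r_1\to1$, $m_1\to0$, and the rows outside the first orbit have total norm $o(d)$.

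**Step 3: the moment on $F$ is bounded.** Put
$$\omega=1+\operatorname{tr}\Sigma_F=1+r_1|Y_1|^2+r_2|Y_2|^2+A,\qquad X_a=Y_a/\sqrt{n_a},$$
with $r_2=0$ if there is no second orbit.

Let $u=u_j(y_1)$. By (15), $\Gamma(u)$ and $u^\top\Sigma u$ are $O(1)$. Atoms outside its cluster satisfy $u\cdot v=O(|X_1|+1/n)$, and $|b(\rho)|\le|\rho|^3$. Projecting (5) onto $F$ therefore gives
$$|L|\le|\Sigma_FX_1|+O(|X_1|+\tau).\tag{16}$$
As $X_1^\top\Sigma_FX_1\le u^\top\Sigma u$, we obtain $|L|=O(\sqrt\omega)$.

The sum of the rows outside the first orbit lies in $F$, and has norm $o(\sqrt{d\omega})$ by Cauchy–Schwarz. The first moment in (6) now gives $|Y_1|=O(1)+o(\sqrt\omega)$. Then (16) also gives $|L|=O(\tau\omega^{3/2})$.

For every row, $\Phi(\hat w_i)=0$ implies $\hat w_i^\top\Sigma\hat w_i=O(1+|L|)=O(\sqrt\omega)$. Hence $r_2=O(\sqrt\omega)$. Also
$$A^2/2\le\|D\|^2\le\sum_{\rm fixed}a_i\hat w_i^\top\Sigma\hat w_i,$$
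so $A=O(\sqrt\omega)$.

It remains to bound $\omega_2=r_2|Y_2|^2$, and we may assume $|Y_2|\ge1$. Take the inner product of (5) at the second orbit with $X_2$, using the arcsine form in (4). There are three contributions to the integral.

- Rows outside the orbit contribute nonnegative terms, since $u\cdot v=X_2\cdot v$ for them.
- The orbit contributes $r_2|X_2|^2\big(\frac\pi2+(p-1)\arcsin\frac{|Y_2|^2-1}{p-1}\big)\ge\omega_2|X_2|^2$.
- The target contributes $O(|X_2|^2+|X_2|/\sqrt p)=O(|X_2|^2)$, since $\tilde e_j$ has $\ell^1$-norm at most $2$.

Using $\Gamma\ge-\pi r_2$ and $pr_2=o(d)$, we find
$$\omega_2\le O(1+r_2)+|L|\sqrt{pr_2/\omega_2}=O(\sqrt\omega)+o(\omega^{3/2})/\sqrt{\omega_2}.$$
Thus $\omega_2=O(\sqrt\omega)+o(\omega)$. Adding the estimates gives $\omega=O(1)$. Consequently $|Y_1|,r_2,A=O(1)$ and $L=O(\tau)$. At the first orbit, every term of $\Phi$ other than $\nu_0$ now tends to zero. Hence $\nu_0\to0$.

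**Step 4: the second orbit.** For every unit $u$,
$$\Gamma(u)\le\nu_0+\sum_l\big(1-\sqrt{1-(u\cdot e_l)^2}\big).\tag{17}$$
If there is no second orbit, there are at least $p$ fixed rows, and one of them has $a_i=O(1/p)$. For this row and unit $z\in Z_2$, (13) and (17) give $z^\top Sz\le\Gamma-1\le-\frac12+o(1)$. This contradicts (14).

Suppose next that $r_2\to0$. Let $u=u_j(y_2)$, with $u\cdot e_j\to\varrho\in[0,1]$. All other coordinates of $u$ tend to zero uniformly. For $l\in B_2\setminus\{j\}$ we have $t=u\cdot e_j-u\cdot e_l$, so (7) gives $\Gamma(u)\to\arcsin(\varrho)/\varrho$, read as $1$ at $\varrho=0$. But (17) gives $\limsup\Gamma(u)\le(1+\varrho^2)/2$, which is strictly smaller. Thus $r_2\asymp1$ and $|Y_2|=O(1)$. ∎

### A.2 Proof of Lemma 1

Let $u=u_j(y)$. By (6), $m_a=r_a-1+O(\varsigma_a/n_a)$ and
$$u^\top Mu=m_a(1-|Y|^2/n_a)+Y^\top M_FY/n_a .$$
The cluster contributes $h(1)(r_a-1)+O(\varsigma_a^2/n_a)$ to $\int h\,d\nu$. By (8), the other atoms contribute
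$$O\big(\varsigma_a^4/n_a^3+\varsigma^4/(n_anp)+A/n_a^2\big).\tag{18}$$
Thus $\Phi(\sigma u)=0$ gives (9).

For (10), define $\Pi:\mathbb R\tilde e_j\oplus F\to F$ by $\Pi(t'\tilde e_j+Y'/\sqrt{n_a})=Y'-(t'/t)Y$. It kills $u$ and has norm $O(\sqrt{n_a})$. Apply it to
$$\Gamma(u)u+\sigma L+Mu+\textstyle\int b(u\cdot v)v\,d\nu=0 .$$
We have $\Pi L=\sqrt{n_a}L$ and $\Pi Mu=M_FY-m_aY$.

Within the cluster, $b=\kappa+O(\varsigma_a/\sqrt{n_a})$ and $\Pi u_j(y')=y'-y+O(\varsigma_a/n_a)$. The cluster therefore contributes $\kappa(\bar y_a-(r_a-1)y)$, up to the stated error. Summing (8) over each remaining orbit, the other atoms contribute $O(\varsigma_a^3/n_a^2+\varsigma^3/(np)+A/n_a)$. ∎

### A.3 Proof of Proposition 2 and Lemma 2(iii)

**Error terms.** Equation (10) for $a=1$ gives $\delta=O(1)$. Solve (9) for $r_a-1$ and substitute in $\nu_0=n(r_1-1)+p(r_2-1)+A$. This gives
$$\nu_0,\ r_1-1=O(\delta/d),\qquad r_2-1=O(\Lambda/\sqrt p+\varsigma_2/p).\tag{19}$$
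Equation (10) for $a=2$ then gives $\varsigma_2=O(\Lambda+\sqrt p\,|L|)$. Since $|L|\le\Lambda$ and $\sqrt p\,|L|\to0$, the quantities $\nu_0$, $r_a-1$, $m_a$, $\varsigma_a/n_a$ and $\varsigma_2^2/\sqrt p$ are all $o(\Lambda)$.

For unit $u\in F$, the inner products with the orbit and with the target over $B_a$ are $u\cdot Y_a/\sqrt{n_a}$ and $u\cdot g_a/\sqrt{n_a}$. By (6) and the mean value theorem, their combined contribution to each integral involving $h$ or $b$ in (4) is $O((\varsigma_a+|r_a-1|)/n_a)$. Their contribution to the integral in (13) is
$$P_u(r_aY_aY_a^\top-g_ag_a^\top)P_u+O(|r_a-1|+\varsigma_a/n_a).$$
This proves (11) and Lemma 2(iii).

**The planar equations.** Put
$$f^*=cg_2-\sigma_1\sigma_2sg_1,\qquad Y^*=cY_2-\sigma_1\sigma_2sY_1=f^*+y^*,\qquad E=f^*f^{*\top}-ff^\top .$$
The moments (6) give
$$\sigma_1cY_1+\sigma_2sY_2=g+o(\Lambda),\qquad Q=Y^*Y^{*\top}-f^*f^{*\top}+E+o(\Lambda).\tag{20}$$
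The errors in (10) are $O(\Lambda)$ for $a=1$ and $o(\Lambda)$ for $a=2$. Eliminating $L$ and using $s\to0$ gives
$$M_FY^*+\kappa y^*=o(\Lambda).\tag{21}$$
In particular $y^*=O(\Lambda)$. As $M_F\succeq-I$ and $2\kappa>1$,
$$\langle M_F,Q-E\rangle=-2\kappa|y^*|^2-y^{*\top}M_Fy^*+o(\Lambda^2)\le o(\Lambda^2).$$

Next sum $a_i\Phi(\hat w_i)=0$ over the fixed rows. Since $\sum a_ia_j(\hat w_i\cdot\hat w_j)^4\ge A^2/4$ in a plane, (11) gives
$$\langle M_F,D\rangle\le2|L|A-A^2/48+o(\Lambda^2).\tag{22}$$
Adding these inequalities yields
$$\|M_F\|^2+A^2/48\le\|M_F\|\|E\|+2|L|A+o(\Lambda^2).$$
Hence $\Lambda=O(\|E\|+\tau\delta)\to0$. We may now linearize (20) and (21):
$$y^*=-\kappa^{-1}M_Ff+o(\Lambda),\qquad Q=E+y^*f^\top+fy^{*\top}+o(\Lambda),\qquad M_F=\Omega\circ(D+E)+o(\Lambda).\tag{23}$$

**(a)** Here $E=0$. Equations (20) and (21) give $\varsigma=O(\Lambda)$, and (10) gives $\sqrt d\,|L|=O(\Lambda)$. Thus $\delta=O(\Lambda)=O(\tau\delta)$, which forces $\delta=0$.

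**(b)** Here $E=2s(gf^\top+fg^\top)+o(s)$ and $\tau=o(s)$. So $\Lambda\asymp s$ by (23), $L=o(s)$, and $\|M_F\|\asymp s$ by (22). Moreover $Q_{gg}=o(s)$ and $Q_{gf}=2s-M_{gf}/\kappa+o(s)$.

If $Q_{gf}=o(s)$, then both $M_{gf}$ and $D_{gf}$ equal $2\kappa s+o(s)$. The diagonal entries of $M_F$ are at least $-o(s)$ by (23). Hence $\langle M_F,D\rangle\ge8\kappa^2s^2-o(s^2)$, contradicting (22). Therefore $-\det Q\asymp s^2$.

**(c)** Here $E=0$ and $|y_1|\to2$ by (20), so $\delta\asymp1$ and $\Lambda\asymp\tau$. Adding the two equations (10) with weights $c$ and $s$ gives the formula for $L$. The other formulas are (20) and (23). ∎

## B Supplementary material for Section 5

### B.1 Proof of Theorem 2

Take one orbit over each block, with signs $(+,-)$, and one fixed row $w$ if $m=1$. Minimize $\mathcal E$ on the ball
$$R:=\sum_a\big(n_a(r_a-1)^2+|y_a|^2\big)+|w|^2\le1 .$$
By (2), (3) and (8), $\mathcal E\ge h(1)R-o(1)$ on this ball. Now take the rows $e_j+\frac2n\mathbf 1_{B_2}$ for $j\in B_1$, the rows $-e_j$ for $j\in B_2$, and $w=0$. This point lies in the ball, has $L=0$, and has $\mathcal E=O(s^2)$ by (3). The minimizer is therefore interior.

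By equivariance, a critical point within a fixed point space is critical in the full space. If $m=1$ and $w=0$, the other rows form a critical point with $m=0$, and $\Phi\ge0$ on $F$. This contradicts (11) and Proposition 2(b). We thus have a bounded family, and $\mathcal E\ge\frac12\|M_F\|^2\gtrsim s^2$.

If $w=au$ is present, (11) gives
$$\Gamma(u)=(\kappa-1)a+o(s),\qquad Qu=-2\kappa a\,u+o(s).$$
By Proposition 2(b), $a\asymp s$ and $P_uQP_u\succeq-o(s)I$. Hence $S(u)/a\succeq(\kappa-1)P_u-o(1)I$ by Lemma 2(iii).

On the orbits, $S=o(1)$. The off-diagonal part of $\mathcal N_h$ is $o(|\xi|^2)$, because $\sum_{i\ne j}(\hat w_i\cdot\hat w_j)^4\to0$ by (8). As $2\kappa-1=2h(1)$, Lemma 2(i) gives $\mathcal H(\xi)\ge(h(1)-o(1))|\xi|^2$. ∎

### B.2 Proof of Theorem 3

Suppose there is a sequence of such minima. By Proposition 1, each has one orbit over each block and $m\ge2$ fixed rows. Thus case (b) or (c) of Proposition 2 applies.

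**Step 1: every fixed row has $\Gamma(\hat w_i)\lesssim-\Lambda$.** Let $u$ be the direction of a fixed row. In case (b), combining $\Phi(u)=0$ with (11) gives
$$\Gamma(u)\le-\tfrac1{12}\textstyle\sum a_i\rho_i^4+o(\Lambda).$$
In case (c), $\Omega\circ D\succeq0$ by the Schur product theorem, and
$$\Gamma(u)\le-\tfrac12u^\top(\Omega\circ D)u-\tfrac18\textstyle\sum a_i\rho_i^4+o(\Lambda).$$
If the claim fails, then along a subsequence some $u$ has $\Gamma(u)=o(\Lambda)$ and $\sum a_i|\rho_i|=o(\Lambda)$. By (11), $L+Qu=o(\Lambda)$, which contradicts (b). In case (c) we also have $M_Fu=o(\Lambda)$ and $Du=o(\Lambda)$. This gives $L=o(\tau)$, again a contradiction.

For unit $z\in Z_1$, Lemma 2(iii) gives $z^\top S(\hat w_i)z=\Gamma(\hat w_i)+o(\Lambda)$. By (14), $a_i\asymp\Lambda$. Hence $m$ is bounded, and we may assume that $m$ is constant and that $a_i/\Lambda$ and the coordinates of $\hat w_i$ in the basis $(g,f)$ converge.

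**Step 2: cancelling the linear term.** We claim that every variation satisfies
$$\mathcal H(\xi)\ge-O\big(\varepsilon(\varepsilon+|\xi|)\big),\qquad \varepsilon=\tau\Big|\sum_i\xi_i\Big| .\tag{24}$$
We may assume $\mathcal H(\xi)<0$. All the matrices $S(\hat w_i)/a_i$ are bounded, so $\mathcal N(\xi)=O(|\xi|^2)$. Let $\xi'$ move each row of the first orbit by $-\frac1n\sum_i\xi_i$. Then $|\xi'|=O(\varepsilon)$, and $\mathcal N(\xi')=O(\varepsilon^2)$ by (6), (8) and (13). Minimality and (12) give $\mathcal H(\xi+\xi')\ge0$. Cauchy–Schwarz for $\mathcal N$ now proves (24).

Suppose two fixed rows satisfy $\hat w_i\cdot\hat w_j\to\pm1$. Take $\xi_i=z$ and $\xi_j=\mp z$, with unit $z\in Z_1$. Then $\mathcal N(\xi)\to0$, so $\mathcal H(\xi)\lesssim-1$ by Step 1. This contradicts (24). Hence *no two fixed rows are parallel in the limit*.

**Step 3: case (b).** Let $v_+$ be a unit eigenvector of $Q$ for $\lambda_+$. Move the fixed rows by $\xi_i=(w_i\cdot v_+)z$, with unit $z\in Z_1$. By (11)–(13),
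$$\begin{aligned}\mathcal H(\xi)&=\sum_i(w_i\cdot v_+)\,v_+\cdot\Big(\Gamma(\hat w_i)\hat w_i+\sum_j\arcsin(\hat w_i\cdot\hat w_j)w_j\Big)+o(s^2)\\&=-\lambda_+\sum_ia_i(\hat w_i\cdot v_+)^2+o(s^2).\end{aligned}$$
The fixed rows cannot all become orthogonal to $v_+$, so $\mathcal H(\xi)\lesssim-s^2$. The right side of (24) is $-O(\tau s^2)$, a contradiction.

**Step 4: case (c), a family of deformations.** The fixed rows cannot all become parallel to $g$, so $D_{ff}\asymp\tau$. Define $N:F\to F$ by $Ng_a=Y_a/t_a-g_a$. By Proposition 2(c),
$$Ng=-2g+o(\tau),\qquad Nf=\tau q,\qquad q=-M_Ff/(\kappa\tau)+o(1).$$
Put $\zeta=q\cdot f$. Then $M_{ff}=-\kappa\tau\zeta+o(\tau)$ and $\lim\zeta<0$.

For a unit vector $x\perp g$, let $R_x:F\to\mathbb R^d$ be the isometry with $R_xg=g$ and $R_xf=x$. Set
$$v_j=e_j+\tau R_x(Ng+x_jq).$$
At $x=f$ the orbit rows are $-r_av_j/|v_j|$, and $x_j$ takes the two values $x^{(1)}=-s/\sqrt n$ and $x^{(2)}=c/\sqrt p$.

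For functions of one or two coordinates of $x$, the symbols $O(\tau^i)$ and $o(\tau^i)$ will refer to the $C^4$ norm on a fixed small neighborhood of zero. If $\vartheta_j$ is the angle between $v_j$ and $e_j$, then
$$\begin{gathered}v_j\cdot e_l=\delta_{jl}+\tau\zeta x_jx_l+O(\tau^2),\qquad v_j\cdot v_l=\delta_{jl}+2\tau\zeta x_jx_l+O(\tau^2),\\ R_x^\top v_j=x_jf+O(\tau),\qquad \vartheta_j^2=\tau^2\big(|Ng+x_jq|^2-\zeta^2x_j^4+O(\tau)\big).\end{gathered}\tag{25}$$
Since $|Ng|\to2$, the function $\vartheta_j/\tau$ is smooth with bounded derivatives.

We need $r_2-r_1$ more precisely. At $x=f$, let $X=P_Fv_j/|v_j|$. The terms (18) are $o(\tau/p)$, so $\Phi=0$ reads
$$\nu_0-L\cdot X+\tfrac12\big(r_a|v_j|^{-2}-1\big)(1-|X|^2)+\tfrac12X^\top M_FX+r_ah(1)-h(\cos\vartheta_j)=o(\tau/p).$$
By (19), (25) and $L\cdot f=O(\tau^2)$, we get $r_a=r^*(x^{(a)})+o(\tau/p)$, where
$$r^*(x)=1+\frac{\big(\tau\zeta(1-x^2)-M_{ff}/2\big)x^2}{\kappa-x^2/2}+O(\tau^2).$$
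The last term varies by $O(\tau^2/\sqrt p)=o(\tau/p)$ between $x^{(1)}$ and $x^{(2)}$. Hence the function $r(x)=r_0+\tau\beta x^2$ determined by $r(x^{(a)})=r_a$ has
$$r_0=1+O(\tau^2),\qquad \beta=\frac{\kappa+2}{2\kappa}\,\zeta+o(1).\tag{26}$$

Let $W(x)$ have the $d$ rows $-r(x_j)v_j/|v_j|$, together with $R_xw_i$ for the fixed rows. Then $W(f)=W$. Move $x$ at unit speed along the great circle from $f$ towards a unit $z\in Z_a$. Let $\xi^{(a)}$ be the velocity of $W(x)$, so that $|\xi^{(a)}|=O(\tau)$. Dots denote derivatives at $x=f$.

**Step 5: case (c), the second variation.** A sum $\sum_j\psi(x_j)$ has first derivative zero and second derivative
$$\mathcal D_a\psi=\psi''(x^{(a)})-\frac{\psi'(x^{(2)})-\psi'(x^{(1)})}{x^{(2)}-x^{(1)}} .$$
This operator kills quadratic polynomials. Since $\sum z_j=0$, the same formula applies to a symmetric pair sum $\sum_{j\ne l}K(x_j,x_l)$, with $\psi(x)=2\sum_lK(x,f_l)-K(x,x)$. We now go through the terms of (3).

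*Constant terms.* Both $\nu_0$ and the mutual $h$-energy of the fixed rows are independent of $x$.

*The linear term.* Let $\alpha(x_j)=r(x_j)/|v_j|=1+\tau(\beta-\zeta)x_j^2+O(\tau^2)$. Let $\boldsymbol\alpha$ be the vector of these values, and $\boldsymbol\alpha^\perp$ its component orthogonal to $g$ and $x$. Then $\ell=\frac2\pi L$ equals $R_x\ell_F-\boldsymbol\alpha^\perp$, where
$$\ell_F=\sum_{\rm fixed}w_i-\mathbf 1-(I+N)\Big(g\,\tau\sum_j\alpha(x_j)+f\sum_jx_j\alpha(x_j)\Big).$$
At $x=f$ we have $\boldsymbol\alpha^\perp=0$, and $\boldsymbol\alpha\cdot f$ is the slope of $\alpha$ between $x^{(1)}$ and $x^{(2)}$. Therefore
$$\dot{\boldsymbol\alpha}^\perp=(\alpha'(x^{(a)})-\boldsymbol\alpha\cdot f)z=O(\tau/\sqrt p),\qquad \dot\ell=(\ell\cdot f)z-\dot{\boldsymbol\alpha}^\perp .$$
Since $\ell\cdot f=O(\tau^2)$, the second derivative of $\frac\pi2|\boldsymbol\alpha^\perp|^2$ is $\pi|\dot\ell|^2+o(\tau^2/p)$. Since also $\ell=O(\tau)$, the term $\frac\pi2|\ell_F|^2$ contributes $\psi=O(\tau^3)$, modulo quadratics.

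*The second moment.* Write $r(x_j)/|v_j|^2=1+\tau B(x_j)$, where $B(x)=(\beta-2\zeta)x^2+O(\tau)$. Then
$$M=R_xM^0R_x^\top+\tau\sum_jB(x_j)v_jv_j^\top,$$
with $M^0=(I+N)(I+N)^\top-I+D=M_F+o(\tau)$ independent of $x$. The single-index terms of $\frac12\|M\|^2$ contribute
$$\tau^2\big(-\kappa\zeta(\beta-2\zeta)+\tfrac12(\beta-2\zeta)^2\big)x^4+o(\tau^2).$$

*Individual clusters.* By (2) and (25), the energy $h(1)(r-1)^2+2r(h(1)-h(\cos\vartheta_j))$ contributes $\tau^2(h(1)\beta^2-\kappa\zeta^2)x^4+O(\tau^3)$, modulo quadratics.

*Pairs of clusters.* In both $\frac12\|M\|^2$ and the $h$-energy, (25) gives $K(\cdot,f_l)=O(\tau^2(\tau|f_l|+\tau^2)^2)$ and $K(x,x)=O(\tau^4)$. These terms contribute $O(\tau^4)$.

*Fixed rows against clusters.* Put $\eta_i=\hat w_i\cdot f$. The contribution is
$$2\tau\sum_ia_i\Big(\beta x^2h(\eta_ix)+b(\eta_ix)\big(\hat w_i\cdot(Ng+xq)-\eta_i\zeta x^3\big)\Big)+O(\tau^3).$$

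Since $W$ is critical, (12) gives $2\mathcal H(\xi^{(a)})=\ddot{\mathcal E}-\pi|\dot\ell|^2$. Thus
$$2\mathcal H(\xi^{(a)})=\mathcal D_a\psi+o(\tau^2/p),\qquad a=1,2,$$
for a single function $\psi$. Modulo quadratics, $\tau^{-2}\psi$ converges in $C^4$ to an analytic function $c_3x^3+c_4x^4+\cdots$, with
$$c_3=-\tfrac23\lim\sum_i\frac{a_i}\tau\,\eta_i^3\,(\hat w_i\cdot g).$$
If $c_3=0$, substituting (26) in the quartic terms gives
$$c_4=\lim\Big(\frac{(\kappa+2)(3\kappa-2)}{4\kappa}\,\zeta^2+\frac\zeta3\sum_i\frac{a_i}\tau\,\eta_i^4\Big)<0 .$$

Let $\Delta=x^{(2)}-x^{(1)}\sim p^{-1/2}$. Taylor's theorem and the trapezoid rule give
$$\mathcal D_1\psi=-\tfrac\Delta2\psi''',\qquad \mathcal D_2\psi=\tfrac\Delta2\psi''',\qquad \mathcal D_1\psi+\mathcal D_2\psi=\tfrac{\Delta^2}6\psi'''',$$
each at some point of $[x^{(1)},x^{(2)}]$. Use the first two identities if $c_3\ne0$, and the third if $c_3=0$. In either case $\mathcal H(\xi^{(a)})\lesssim-\tau^2/p$ for some $a$.

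On the other hand, $\varepsilon=\tau|\dot\ell|=O(\tau^2/\sqrt p)$. The right side of (24) is therefore $-O(\tau^3/\sqrt p)=-o(\tau^2/p)$. This contradiction completes the proof. ∎

### B.3 Proof of Theorem 4

Put $\gamma^2=p\theta\tau=p^2\theta^4+p\theta^3$. The equation for $\theta$ and $p/d\to0$ give $\tau=o(\theta)$. Hence
$$s\ll\gamma\ll\sqrt p\,\theta\ll1,\qquad \theta^2\ll\gamma/\sqrt p .$$
We may assume $p^2\theta^4/\gamma^2\to\chi\in[0,1]$.

**Step 1: a critical point.** Take a negative orbit $(r_1,y_1)$ over $B_1$, and orbits $(r_\pm,y_\pm)$ of signs $\pm$ over $B_2$. Use the coordinates
$$\begin{gathered}r_+=\lambda r_2,\qquad r_-=(1-\lambda)r_2,\qquad r_2=1+\gamma\varrho/\sqrt p,\\ y_+=\gamma y+(1-\lambda)\sqrt p\,\theta q,\qquad y_-=\gamma y-\lambda\sqrt p\,\theta q,\qquad \nu_0=\gamma\tilde\nu,\qquad L=\gamma\tilde L .\end{gathered}$$
Here $\lambda\in(0,1)$, $\varrho,\tilde\nu\in\mathbb R$ and $y,q,\tilde L\in F$. By (6), the last two equations determine $r_1$ and $y_1$. Put $\eta=\lambda(1-\lambda)$ and $q_1=q\cdot g_1$. All estimates in this step are uniform on compact sets of coordinates.

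The sum of the rows over $B_2$ is
$$\ell'=r_2\sqrt p\,\big((2\lambda-1)(g_2+\gamma y)+2\eta\sqrt p\,\theta q\big).$$
Hence $r_1=1+O(\gamma\sqrt p/d)$ and $Y_1=-g+\tau\ell'+o(\gamma^2)$. It follows that
$$Y_1+g_1=O(s),\qquad |y_1|^2=4-8\gamma^2\eta q_1+o(\gamma^2).\tag{27}$$
The angle in a cluster of $B_1$ has square $|y_1|^2/n+O(n^{-2})$. By (2), the $h$-energies of these clusters sum to
$$4\kappa-\frac{16}{3\sqrt n}-8\kappa\gamma^2\eta q_1+o(\gamma^2).$$

In a cluster of $B_2$, write $u^\pm=u_j(y_\pm)$. The three angles are $\theta|q|$, $(1-\lambda)\theta|q|$ and $\lambda\theta|q|$, up to $o(\theta)$. The vector $\sum_\pm r_\pm(u^\pm-e_j)$ has $F$-component $r_2\gamma y/\sqrt p$, and its inner product with $e_j$ is $O(\theta^2)$. By (2), the $h$-energies of these clusters sum to
$$\gamma^2\big(h(1)\varrho^2+\kappa|y|^2\big)+\tfrac43p\theta^3\eta^2|q|^3+o(\gamma^2).$$
Distinct clusters contribute $o(\gamma^2)$, by (8). Finally, (6) gives $nm_1^2=o(\gamma^2)$, $\sqrt p\,m_2=\gamma\varrho+o(\gamma)$, and
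$$M_F=\gamma(g_2y^\top+yg_2^\top)+\eta p\theta^2qq^\top+o(\gamma).$$

Therefore $\gamma^{-2}\big(\mathcal E-4\kappa+\frac{16}{3\sqrt n}\big)$ converges locally uniformly to
$$\Psi=\tilde\nu^2+\tfrac2\pi|\tilde L|^2+\kappa\varrho^2+\kappa|y|^2+\tfrac12\big\|g_2y^\top+yg_2^\top+\sqrt\chi\,\eta qq^\top\big\|^2+\tfrac43(1-\chi)\eta^2|q|^3-8\kappa\eta q_1 .$$
Put $x=\eta q_1$. Keeping only the $(g_1,g_1)$ entry of the matrix and using $\eta\le\frac14$, we get
$$\Psi\ge8\chi x^4+\tfrac{16}3(1-\chi)|x|^3-8\kappa x .$$
The right side has a unique minimizer $x^*>0$. At $x=x^*$, equality holds exactly when $\lambda=\frac12$, $q=4x^*g_1$, and all other coordinates vanish. So $\Psi$ has a unique minimizer.

Consequently $\mathcal E$, restricted to this fixed point space, has local minimizers converging to that point. By equivariance they are critical points of $\mathcal E$. They form a bounded family with $\mathcal L\to\kappa/\pi=\frac12-\frac1\pi$. Let $\vartheta\asymp\theta$ be the angle between $u^+$ and $u^-$. Then
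$$r_\pm\to\tfrac12,\qquad r_a-1,\ m_a=o(\theta),\qquad u^\pm=e_j\pm\tfrac12\vartheta g_1+o(\theta).\tag{28}$$

**Step 2: $M\succeq-o(\theta)I$.** By (28), only $M_F$ needs attention. Suppose $M_Fv=-\varepsilon v$, with $|v|=1$ and $\varepsilon\ge0$. Since $\varsigma_2=O(\sqrt p\,\theta)$, equation (10) gives
$$-\varepsilon\,v\cdot Y_\pm+\kappa\,v\cdot\bar y_2\pm\sqrt p\,v\cdot L=o(\theta).$$
As $Y_\pm=g_2+o(1)$, subtracting and adding these equations yields
$$\sqrt p\,v\cdot L=o(\varepsilon+\theta),\qquad \kappa\,v\cdot\bar y_2=\varepsilon\,v\cdot g_2+o(\varepsilon+\theta).$$
Equation (10) for the first orbit then gives $s\,v\cdot y_1=o(\varepsilon+\theta)$. By (6) and (27),
$$-\varepsilon=v^\top M_Fv\ge(v\cdot y_1)\big(v\cdot(Y_1+g_1)\big)+2(v\cdot g_2)(v\cdot\bar y_2)-o(\theta)\ge-o(\varepsilon+\theta).$$
Hence $\varepsilon=o(\theta)$.

**Step 3: the splitting matrices.** Inner products between distinct clusters are $O(1/n)$ within $B_1$ and $O(\theta/\sqrt p)$ within $B_2$. Across the blocks they are $O(\theta/\sqrt n)$, by (27). For each row, their squares therefore sum to $O(\theta^2)$.

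By (7) and (28),
$$\Gamma(u^\pm)=-\tfrac\pi2(r_2-1)+r_\mp\vartheta-\tfrac12\vartheta+o(\theta)=o(\theta).$$
The cluster sum in Lemma 2(ii) is $(r_\mp-\frac12)\vartheta\,g_1g_1^\top+o(\theta)=o(\theta)$. Step 2 now gives
$$S(u^\pm)=P_{u^\pm}MP_{u^\pm}+o(\theta)\succeq-o(\theta)P_{u^\pm}.\tag{29}$$
On the first orbit, $S=o(1)$.

**Step 4: positivity of the Hessian.** Put $[\xi_i]=|\xi_i^\perp|+\theta|\xi_i|$. Consider one pair of rows $r_+u^+,\,-r_-u^-$, with variations $\xi^+,\,-\xi^-$. Let $\alpha=\xi^++\xi^-$ and $\beta=\xi^+-\xi^-$. Let $u^0$ and $u^1$ be the unit vectors along $u^++u^-$ and $u^+-u^-$. By (13),
$$T(u^+,u^-)=\tfrac\pi2I-J,\qquad J=\vartheta I-\sin\vartheta\,(u^0u^{0\top}-u^1u^{1\top}).$$
Write $[\beta]=|P_{u^0}\beta|+\theta|\beta|$. Since $\vartheta-\sin\vartheta\asymp\theta^3$, we have $\beta^\top J\beta\asymp\theta[\beta]^2$. Restricted to the pair,
$$\mathcal N=\tfrac\pi2|\alpha|^2-\tfrac12\alpha^\top J\alpha+\tfrac12\beta^\top J\beta .$$
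The second derivative of $\phi$ is bounded on the sphere and kills the radial direction. Thus
$$\|d\phi(u^+)\xi^++d\phi(u^-)\xi^-\|\le\sqrt{3/2}\,|\alpha|+O(\theta[\beta]).$$
Because $\pi>3$, the restriction of $\mathcal N_h$ to the pair is
$$\gtrsim|\alpha|^2+\theta[\beta]^2\gtrsim\theta\big([\xi^+]^2+[\xi^-]^2\big).$$

Each row of the first orbit contributes at least $h(1)|\xi_i|^2$ to $\mathcal N_h$. By Lemma 2(i) and Step 3, the terms between distinct clusters total $O(\theta^2)\sum_i[\xi_i]^2$. The splitting terms are absorbed using Step 3. Hence $\mathcal H(\xi)\gtrsim\theta\sum_i[\xi_i]^2$, and the Hessian is positive definite.

**Step 5: small eigenvalues.** Move both rows of pair $j$ by the same vector $z_j\in Z_1$, where $\sum_jz_j=0$. These variations form a space of dimension $(p-1)(n-1)$, and they satisfy $\sum_i\xi_i=0$.

By (13), pair $j$ contributes $2\vartheta|z_j|^2$ to $\mathcal N$. Distinct pairs contribute a common coefficient $O(\theta/\sqrt p)$ times $\sum_{j\ne l}z_j\cdot z_l=-\sum_j|z_j|^2$. The splitting terms are $o(\theta)|\xi|^2$, by (28) and (29). So $\frac12\nabla^2\mathcal E[\xi,\xi]=(\vartheta+o(\theta))|\xi|^2$ on this space. The Courant–Fischer theorem gives at least $(p-1)(n-1)$ eigenvalues of size $O(\theta)$. ∎
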